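\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\al}{\alpha}
\newcommand{\alb}{\overline{\alpha}}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\osc}{\operatorname{osc}}

\title{The 1/f learning transition in one-parameter models\\ needs an exact symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does the certainty induced by a $1/f$ prior survive the fluctuations of the data? Atwal and Bialek found, after replacing the log-likelihood by its average, that such a prior can trap a Bayesian observer in one of several equivalent interpretations. We keep the individual samples. The parameter is a scalar with bounded range, the likelihood is analytic with square-integrable maximal score, the sampling times are Poisson, and the prior is cut off at short times. We prove that the posterior forgets its remote history, however strong the prior, unless the likelihood is exactly invariant under a reflection or translation of the parameter. Conversely, a strong prior does trap the observer if the likelihood is mirror symmetric about the center of the range and the center is not itself an interpretation. Of two models with the same averaged action, one can therefore have the transition while the other has none. In an explicit family with small asymmetry $\ep$ and a strong prior, an imposed interpretation lasts for a time of order between $\ep^{-2}$ and $\ep^{-2}\ln^2(1/\ep)$.
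\end{abstract}

\section{Introduction}

Some signals admit several interpretations that no amount of data can tell apart. An observer who lets the underlying parameter $\al(t)$ drift, and penalizes only its rate of change, wanders among these interpretations forever [1]. Atwal and Bialek [2] argued that a $1/f$ prior puts an end to the wandering. They replaced the sum of log-likelihoods by its average, a Kullback-Leibler potential $V(\al)$, and obtained the action of a quantum particle with friction, which at strong friction is trapped in one well. In that description the statistical model enters through $V$ alone.

Previous work suggests two opposite guesses about the fluctuations that the averaging discards. Under a $1/f$ prior, a change of interpretation lasting a time $T$ costs of order $\ln T$, whereas a random field would supply $\sqrt T$. This is the Imry-Ma argument [3]. Aizenman and Wehr [4] proved that a random field destroys order in Ising chains whose couplings decay at least as fast as $t^{-3/2}$; the resulting domains were studied in [5], and the exponent is sharp [6]. Random fields appear in the local theory [1], and stimulus fluctuations are discussed in Atwal's long-range Ising treatment [7]. On the other hand, there seems to be no field here. Equivalent interpretations give the same likelihood to \emph{every} sample, so restricting $\al$ to the bottoms of the wells gives a chain with no disorder at all. The general rounding theorems [4,8] do not decide the matter either. They constrain the quantities to which the disorder couples, and these are the likelihoods, which are blind to the ambiguity.

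In this paper we show that symmetry decides it. For an analytic one-parameter model on a bounded range, under the assumptions of Section 2, the posterior can remember its history only if an isometry of the parameter preserves the likelihood of almost every sample (Theorem 1). This is our central result, and it has no exceptional values of the prior strength or sampling rate. Mirror symmetry about the center of the range is also sufficient when the prior is strong and the center is not an interpretation (Theorem 2). We then give a family of models, all with the quartic potential of [2], of which only one has a transition, and we find the lifetime of an interpretation in the nearby ones up to logarithms (Theorem 3).

The proof of Theorem 1 has two steps. The martingale argument of Aizenman and Wehr (see also [9]) shows that observers with opposite histories make identical predictions. We then show that identical predictions force either identical beliefs or a symmetry, because the roughness of the path of predictions reveals the metric on the parameter. The passage from predictions to beliefs parallels observability in filtering theory [10], where quadratic variation has also been used to separate the branches of a non-injective sensor [11]. Theorem 2 is a counterpart, with quenched data, of the transition proved by Osada and Spohn [12] for a nonrandom double well.

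\section{Formalism}

The parameter ranges over $I=[-A,A]$, and $P(x|a)$, $a\in I$, is a family of probability densities with respect to some measure $dx$. The true parameter is a constant $\alb\in(-A,A)$, and we put $Q(dx)=P(x|\alb)dx$. The data $\xi=\{(t_k,x_k)\}$ form a Poisson process of intensity $\tau_0^{-1}dt\,Q(dx)$, and $\E$ averages over them. We assume throughout:
\begin{itemize}
\item[(P)] For each $x$, $P(x|\cdot)$ is positive and real analytic on a neighborhood of $I$. The maximal score $K(x)=\max_{a\in I}|\partial_a\ln P(x|a)|$ belongs to $L^2(Q)$.
\end{itemize}
The \emph{interpretations} are the zeros of the averaged potential
\begin{equation}
V(a)=\tau_0^{-1}D_{KL}(\alb\,\|\,a)\ge0 .
\end{equation}
The data in a time interval $S$ give a trajectory the weight
\begin{equation}
W_S[\al]=\prod_{t_k\in S}\frac{P(x_k|\al(t_k))}{P(x_k|\alb)} .
\end{equation}
The approximation made in [2], which we do not make, is $W_S\approx\exp[-\int_SV(\al)dt]$.

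A \emph{symmetry} of the model is a map $g(a)=\pm a+\mathrm{const}$, other than the identity, for which there is an interval $U$ of positive length with $U,gU\subset I$ and
\begin{equation}
P(x|g(a))=P(x|a)\qquad\text{for almost every $x$ and all $a\in U$.}\label{sym}
\end{equation}
By analyticity, (\ref{sym}) then holds on all of $I\cap g^{-1}I$. The model is \emph{even} if $g(a)=-a$ is a symmetry.

\subsection{Priors}

The prior is given formally by
\begin{equation}
\exp\left[-\frac1{4D}\int\dot\al^2dt-\frac{\eta}{4\pi}\iint J(t-s)\,(\al(t)-\al(s))^2dt\,ds\right],\label{prior}
\end{equation}
restricted to trajectories in $I$. We assume throughout:
\begin{itemize}
\item[(J)] $J$ is even and continuous, and $c(1+|t|)^{-2}\le J(t)\le C(1+|t|)^{-3/2}$.
\end{itemize}
The main case is $J(t)=1/(1+t^2)$, the kernel of [2] with a short-time cutoff. Its spectrum $[\omega^2/2D+\eta(1-e^{-|\omega|})]^{-1}$ behaves as $1/\eta|\omega|$ at low frequency. Condition (J) also admits $1/f^\gamma$ priors with $1/2\le\gamma\le1$. The letters $c,C$ denote positive constants that do not depend on the data, the time window or the history.

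To test whether the observer can be trapped, we impose a continuous $I$-valued \emph{history} $h$ on both sides of a bounded window $\Lambda$. Under $\Pi_\Lambda^h$ let the trajectory equal $h$ outside $\Lambda$, and inside let it be the Brownian bridge of variance $2D$ per unit time that joins the end values of $h$, conditioned to stay in $I$. End values $\pm A$ are allowed, by continuity. The posterior is
\begin{equation}
\mu_\Lambda^h(d\al)\propto W_\Lambda[\al]\,e^{-H_\Lambda[\al]}\,\Pi_\Lambda^h(d\al),\label{post}
\end{equation}
where $H_\Lambda\ge0$ is the nonlocal term of (\ref{prior}) restricted to pairs with at least one time in $\Lambda$. We write $\mu(F)$ for the mean of $F$ under $\mu$, and $\mu^\pm_\Lambda$ for the histories $h\equiv\pm A$. A \emph{posterior state} is a law of trajectories on the whole time axis whose conditional law in each window, given the outside, is (\ref{post}).

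We need two standard facts, valid for any locally finite data. The first limits the influence of the history. Let
\[
b(T)=1+\int_0^\infty\min(t,T)J(t)\,dt .
\]
For $T\ge2$ we have $b(T)\le C\sqrt T$, and $b(T)\le C\ln T$ in the $1/f$ case.

\begin{lemma}
Let $|\Lambda|\ge2$, and let $\Lambda^\circ$ be the closed interval left after removing a unit interval from each end of $\Lambda$. Under $\mu^h_\Lambda$, the law of $\al|_{\Lambda^\circ}$ has density between $e^{-B_\Lambda}$ and $e^{B_\Lambda}$ with respect to a probability measure independent of $h$, where
\[
B_\Lambda=C\Big[1+\eta\, b(|\Lambda|)+\sum_{t_k\in\Lambda\setminus\Lambda^\circ}K(x_k)\Big]
\]
and $C$ depends only on $A,D,J$. That measure is absolutely continuous with respect to Brownian motion started from a uniform point of $I$. If $\Lambda^\circ$ is a single time carrying no datum, it is $\rho(da)=A^{-1}\cos^2(\pi a/2A)\,da$.
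\end{lemma}

\begin{proof}
The unit-time heat kernel killed at $\pm A$ lies between two constant multiples of $\cos(\pi a/2A)\cos(\pi a'/2A)$ [14]. Hence on $\Lambda^\circ$ every bridge $\Pi^h_\Lambda$ is within constant factors of the stationary Brownian motion conditioned to stay in $I$, whose one-time law is $\rho$. Reweight this process by $W_{\Lambda^\circ}$ and by the part of $e^{-H_\Lambda}$ with both times in $\Lambda^\circ$. The rest of $H_\Lambda$ lies between $0$ and $C\eta\,b(|\Lambda|)$, and the logarithm of each remaining likelihood factor varies by at most $2AK(x_k)$.
\end{proof}

\begin{lemma}
(a) $\mu_\Lambda^h$ increases stochastically with $h$. The ratio of the densities of $\al(t)$ under $\mu^+_\Lambda$ and $\mu^-_\Lambda$ is a nondecreasing function, for $t$ inside $\Lambda$.

(b) As $\Lambda\uparrow\R$, $\mu_\Lambda^\pm$ converge to posterior states $\mu^\pm=\mu^\pm_\xi$, between which all others lie. They are covariant under time shifts. For a new datum $z=(t,x)$, with $P_z=P(x|\al(t))$,
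\begin{equation}
\mu^\pm_{\xi+z}(F)=\mu^\pm_\xi(FP_z)/\mu^\pm_\xi(P_z).\label{bayes}
\end{equation}

(c) For bounded measurable $f$ and almost every $\xi$, the long-time average of $f(\al(t))$ equals $\E\mu^\pm(f(\al(0)))$, $\mu^\pm_\xi$-almost surely.
\end{lemma}

\begin{proof}
(a) Approximate the integrals over $\Lambda$ in $H_\Lambda$ by Riemann sums on a grid containing $t$ and the sampling times. The density of the grid values $a_i$ is a product of killed heat kernels, which are totally positive [15], of factors $e^{ca_ia_j}$ with $c\ge0$, of fields increasing in $h$, and of one-time factors. It is thus log-supermodular in the values and the history jointly. Both claims follow from [16] and pass to the limit.

(b) For $\Lambda\subset\Lambda'$, $\mu^+_{\Lambda'}$ is a mixture of the $\mu^h_\Lambda$, so it lies below $\mu_\Lambda^+$. The same is true of any posterior state. Lemma 1 gives tightness, so the monotone limit exists and does not depend on the sequence of windows. It is a posterior state because (\ref{post}) is weakly continuous in $h$. Covariance and (\ref{bayes}) are inherited from finite windows. The case of $\mu^-$ is the same.

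(c) The joint law of $(\xi,\al)$ is stationary, so the average exists by Birkhoff's theorem. Conditioning a state on a tail event gives another state, so the largest and smallest states are tail trivial. The average is therefore a function of $\xi$ alone. Being shift invariant, it is constant.
\end{proof}

If $\mu^+=\mu^-$, then $\mu^h_\Lambda$ converges to this one state for all histories, even those chosen after seeing the data. If $\mu^+\ne\mu^-$, an arbitrarily remote history still affects present beliefs. This is the precise sense we give to the localized phase of [2].

\subsection{No symmetry : One posterior state}

\begin{theorem}
Assume (P) and (J), and let $D,\eta,\tau_0>0$ be arbitrary. There is a set $X_0$ with $Q(X_0)=1$ such that the following hold for almost every $\xi$.

(a) The states $\mu^\pm$ make the same predictions: for all $n$, all $s_i\in\R$ and all $y_i\in X_0$,
\begin{equation}
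\mu^+\Big(\prod_{i=1}^nP(y_i|\al(s_i))\Big)=\mu^-\Big(\prod_{i=1}^nP(y_i|\al(s_i))\Big).\label{pred}
\end{equation}

(b) If the model has no symmetry, there is exactly one posterior state.
\end{theorem}

\begin{proof}[Proof of (a)]
For a bounded interval $S$, let $\xi_S$ be the data in $S$ and $\xi^S$ the rest. The evidence that $\xi_S$ provides for one extreme history against the other is
\[
G_S=\ln\frac{\mu^+_{\xi^S}(W_S)}{\mu^-_{\xi^S}(W_S)} .
\]
It is square integrable, since $|G_S|\le2A\sum_{t_k\in S}K(x_k)$. Take $S=(0,L]$ with $L$ an integer. Lemma 1, applied in $[-1,L+1]$ to the data $\xi^S$, gives
\begin{equation}
|G_S|\le C\sqrt L+R_L,\qquad R_L\ge0,\quad\sup_L\E R_L<\infty .\label{gb}
\end{equation}
Let $\cF_n$ be generated by the data up to time $n$, and put
\[
Y_n=\E[G_{(n-1,n]}|\cF_n]-\E[G_{(n-1,n]}|\cF_{n-1}].
\]
These are stationary, ergodic, square-integrable martingale differences. For $S'\subset S$, Eq.~(\ref{bayes}) gives
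\[
G_S-G_{S'}=\ln\frac{\mu^+_{\xi^S}(W_{S\setminus S'})}{\mu^-_{\xi^S}(W_{S\setminus S'})},
\]
which does not depend on $\xi_{S'}$. So for $1\le n\le L$ we may replace $G_{(n-1,n]}$ by $G_S$ in the definition of $Y_n$, and
\begin{equation}
Y_1+\dots+Y_L=\E[G_S|\cF_L]-\E[G_S|\cF_0].\label{tel}
\end{equation}
Divided by $\sqrt L$, the left side converges in law to a centered Gaussian of variance $\E Y_1^2$ [17]. By (\ref{gb}) the limit has bounded support. Hence $Y_1=0$, and both sides of (\ref{tel}) vanish for every $L$.

Now condition (\ref{tel}) on $\xi_S$, which is independent of $\cF_0$. We find that $\E[G_S|\xi_S]$ is constant. The constant is zero, because $G_S=0$ when $S$ contains no data, an event of positive probability. By stationarity, $\E[G_S|\xi_S]=0$ for $S=(-L,L]$ as well.

Adding a datum $z=(t,x)$ with $t\in S$ changes $G_S$ by
\[
\beta_z(\xi)=\ln\frac{\mu^+_\xi(P_z)}{\mu^-_\xi(P_z)},\qquad|\beta_z|\le2AK(x).
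\]
If $z$ is drawn independently from a density with respect to $dt\,Q(dx)$, the law of $\xi+z$ is absolutely continuous with respect to that of $\xi$. Thus $\E[\beta_z|\xi_S]=0$ for almost every $z$ with $t\in S$. Letting $L\to\infty$, martingale convergence gives $\beta_z(\xi)=0$ for almost every $(z,\xi)$. By the same absolute continuity, $\beta_{z_i}(\xi+z_1+\dots+z_{i-1})=0$ almost everywhere. Summing over $i\le n$ and using (\ref{bayes}) proves (\ref{pred}) for almost every choice of the $z_i=(s_i,y_i)$.

Let $\Sigma$ be the support of the law of $P(x|\cdot)$ under $Q$, in the separable space $C(I)$. Both sides of (\ref{pred}) are continuous in the pairs $(s_i,P(y_i|\cdot))\in\R\times C(I)$, so they agree on all of $(\R\times\Sigma)^n$. Take $X_0=\{x:P(x|\cdot)\in\Sigma\}$.
\end{proof}

Part (a) holds for even models too, so it cannot by itself exclude localization. Nor need the predictions at a single time identify the parameter. For instance, let $x$ be Gaussian with unit variance and mean $(A^2-a^2)(1+\ep a)$, where $0<\ep<1/A$. This model has no symmetry, yet every value of $a$ but one has an exactly equivalent partner. We must use the whole path of predictions.

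\begin{proof}[Proof of (b)]
Fix data for which (a) holds. Choose a sequence $f_1,f_2,\dots$ dense in $\{P(x|\cdot):x\in X_0\}$. We may take $f_1$ nonconstant, since a model that does not depend on $a$ has symmetries. Repetitions are allowed in (\ref{pred}), and bounded random variables are determined in law by their joint moments. So the process $(f_i(\al(s)))_{i,s}$ has the same law under $\mu^+$ and $\mu^-$. Sampling this process first, and then the two conditional laws, we obtain coupled trajectories $\al\sim\mu^+$ and $\al'\sim\mu^-$ with
\begin{equation}
f_i(\al(s))=f_i(\al'(s))\qquad\text{for all $i$ and $s$.}\label{couple}
\end{equation}

Fix a time $t$. By Lemma 1, $\al(t)$ and $\al'(t)$ have densities, so almost surely they avoid $\pm A$ and the finitely many critical points of $f_1$. Composing $f_1$ with its local inverse near $\al'(t)$ gives a smooth function $\psi$, defined near $\al(t)$. By (\ref{couple}) and continuity, $\al'(s)=\psi(\al(s))$ for all $s$ near $t$.

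Again by Lemma 1, almost surely both trajectories have quadratic variation $2D|S|$ along dyadic partitions, simultaneously for all intervals $S$ with dyadic endpoints. By the mean value theorem, the quadratic variation of $\psi(\al)$ on a small such interval near $t$ is $2D\int_S\psi'(\al(s))^2ds$. This computation is pathwise, so the randomness of $\psi$ is harmless. Therefore
\[
\psi'(\al(s))^2=1\qquad\text{for all $s$ near $t$.}
\]
During these times $\al$ sweeps out an interval $U\ni\al(t)$ of positive length. On $U$ we have $\psi(a)=\pm a+\mathrm{const}$, and $f_i\circ\psi=f_i$ for all $i$ by (\ref{couple}). By density, $\psi$ satisfies (\ref{sym}). There is no symmetry, so $\psi$ is the identity and $\al(t)=\al'(t)$. This holds almost surely for all rational $t$, and so $\mu^+=\mu^-$.
\end{proof}

The proof is unchanged if the prior includes a bias $\exp[-\int U_0(\al(t))dt]$ with $U_0$ continuous, apart from the constant in Lemma 1. Thus no tuning of a bias between the wells can restore coexistence.

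\subsection{Mirror symmetry : Two distinct posterior states}

\begin{theorem}
Assume (P) and (J), and fix $D,\tau_0>0$. If the model is even and $V(0)>0$, then $m=\E\mu^+(\al(0))>0$ for all sufficiently large $\eta$. For almost every $\xi$, the long-time average of $\al(t)$ is then $m$ under $\mu^+$ and $-m$ under $\mu^-$.
\end{theorem}

We first show that a strong prior keeps the trajectory near the interpretations most of the time. This step uses no symmetry. Fix a closed set $E\subset I$ with $v=\min_EV>0$. Divide time into \emph{cells} of length $n$, and call a cell \emph{firm} if $\al$ avoids $E$ throughout it. Group the cells into \emph{blocks} of $N=q^9$ cells, where $q=\lfloor\eta^{1/3}\rfloor$. In this subsection, constants do not depend on $\eta$.

\begin{lemma}
For each $\theta\in(0,1)$ there is an integer $n\ge1$ with the following property. For a block $\Lambda$, the $\mu^h_\Lambda$-probability that more than $\theta N$ cells are not firm is bounded, for all $h$, by a function $e(\xi_\Lambda)\le1$ with $\E e\to0$ as $\eta\to\infty$.
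\end{lemma}

\begin{proof}
Take first $h\equiv\alb$. Without the data and the restriction to $I$, the process $\phi=\al-\alb$ is centered Gaussian and vanishes outside $\Lambda$. We write $\langle\cdot\rangle$ for its law. Its squared Cameron-Martin norm is
\[
\cE(u)=\frac1{2D}\int\dot u^2dt+\frac\eta{2\pi}\iint J(t-s)(u(t)-u(s))^2dt\,ds .
\]
Let $u_S$ be the mean of $u$ over $S$. By Cauchy-Schwarz and (J),
\[
|u(t)-u_S|^2\le2D|S|\,\cE(u),\qquad|u_S-u_{S'}|^2\le\frac C\eta\Big(1+\frac1\ell\Big)^2\cE(u).
\]
The first bound holds for $t\in S$. The second holds when $S,S'$ have length at least $\ell$ and lie in a common interval of length $2\ell$.

Start from an interval of length $\eta^{-1/3}$ at $t$, double it until it is longer than $\Lambda$, and then step to an adjacent interval outside $\Lambda$. The increments sum to at most $C[\eta^{-1/6}+\eta^{-1/2}\ln\eta]\,\cE(u)^{1/2}$. The same chain through dyadic subintervals of cell $j$ bounds the oscillation $\osc_ju$ in that cell, using only the part of $\cE$ internal to the cell. Hence
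\begin{equation}
\|u\|_\infty^2\le C\eta^{-1/3}\cE(u),\qquad\sum_j(\osc_ju)^2\le C\eta^{-1/3}\cE(u),\label{sob}
\end{equation}
where $C$ may depend on $n$. It follows that $\langle\phi(t)^2\rangle\le C\eta^{-1/3}$. Also $\langle(\phi(t)-\phi(s))^2\rangle\le2D|t-s|$. Dudley's entropy bound [18] now gives
\[
\kappa=\langle\|\phi\|_\infty\rangle\le C\eta^{-1/6}\sqrt{\ln\eta}\longrightarrow0 .
\]
Let $K_j$ be the sum of $K(x_k)$ over cell $j$, and $F=\sum_jK_j\osc_j\phi$. By (\ref{sob}), the squared Lipschitz constant of $F$ along Cameron-Martin directions is at most $C\eta^{-1/3}\sum K_j^2$. Gaussian concentration [18] gives
\begin{equation}
\ln\langle e^F\rangle\le2\kappa\sum_jK_j+C\eta^{-1/3}\sum_jK_j^2 .\label{conc}
\end{equation}

Next let $U_j=\max_{a\in I}|\ln W_j[a]+nV(a)|$, where $W_j[a]$ is the weight that cell $j$ gives to the constant trajectory $a$. The law of large numbers on a finite net in $I$, with the Lipschitz bound $K_j$, gives $\E U_j/n\to0$ as $n\to\infty$. Fix $n$ so that $\E U_j\le\theta vn/4$.

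Let $\mathcal B$ be the event that at least $\theta N-2$ cells, other than the first and last, are not firm. It contains the event in the statement. In each cell compare $\al$ with one of its own values there, chosen in $E$ if the cell is not firm. Since $V\ge0$, on $\mathcal B$ we have
\[
\ln W_\Lambda\le-(\theta N-2)nv+\sum_jU_j+F .
\]
For the normalization, use the event $\|\phi\|_\infty\le2\kappa$, which has probability at least $1/2$. On it $\al$ stays in $I$ for large $\eta$, and $\ln W_\Lambda\ge-2\kappa\sum K_j$. With (\ref{conc}) this gives
\[
\mu^{\alb}_\Lambda(\mathcal B)\le2\exp\Big[-(\theta N-2)nv+\sum_j\big(U_j+4\kappa K_j+C\eta^{-1/3}K_j^2\big)\Big].
\]
The cells are independent and $\E K_j^2<\infty$, so the right side is at most $e^{-\theta nvN/2}$ with probability tending to one. Finally, $\mathcal B$ depends only on $\al|_{\Lambda^\circ}$. By Lemma 1, any other history multiplies its probability by at most $e^{2B_\Lambda}$. Since $\eta\sqrt N=o(N)$, we have $B_\Lambda/N\to0$ in probability.
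\end{proof}

We also need the site-bond percolation theorem of Newman and Schulman [13]. Occupy the integers independently with probability $\lambda$, and join occupied sites at distance $j$ independently with probability $p_j$. Fix $p_j$ for $j\ge2$, with $\lim j^2p_j>1$. Then for $\lambda$ and $p_1$ close enough to $1$, the origin lies in an infinite cluster with positive probability.

\begin{proof}[Proof of Theorem 2]
We may assume $\alb>0$. Choose $\delta>0$ with $V>0$ on $E=[-\delta,\delta]$, and apply Lemma 3 with $\theta=1/2$. Let $\Lambda$ be an interval made of blocks, with history $h\equiv\alb$.

Condition on the data and on $|\al|$. Under $\Pi^h_\Lambda$, the signs of the bounded excursions of $\al$ from zero are independent and fair, while the unbounded excursions are positive. The likelihood does not depend on the signs, because the model is even. The factor $e^{-H_\Lambda}$ makes them a ferromagnetic Ising model with summable couplings
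\[
\mathcal J_{SS'}=\frac\eta\pi\int_S\int_{S'}J(t-s)\,|\al(t)||\al(s)|\,dt\,ds
\]
between excursion intervals $S,S'$. By the random-cluster representation and its comparison with independent percolation [19], the mean of a sign is at least the probability that it is connected to the outside when bonds are open independently with probability $\tanh\mathcal J\ge1-e^{-\mathcal J}$. Summability extends this from finitely many excursions to all of them.

Realize the bonds by Poisson \emph{links} between times $s<t$, with intensity $(\eta/\pi)J(t-s)|\al(s)||\al(t)|$. Then
\begin{equation}
\mu^{\alb}_\Lambda(\al(t))\ge\mu^{\alb}_\Lambda\Big(|\al(t)|\;\mathrm{Prob}\big[t\leftrightarrow\Lambda^c\,\big|\,|\al|\big]\Big),\label{fk}
\end{equation}
where connections use links and excursions. A firm cell lies in a single excursion. Two disjoint sets of $k$ and $k'$ firm cells, within a stretch of $d$ cells, fail to be linked with probability at most
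\begin{equation}
\exp(-c\eta kk'/d^2).\label{link}
\end{equation}

Call a block \emph{good} if at least half its cells are firm. Divide a good block into consecutive \emph{$r$-runs} of $q^r$ cells, for $0\le r\le9$. Begin with its firm cells. For $r=1,\dots,8$ in turn, discard the contents of each $r$-run that has fewer than $q^r/32$ survivors. Each round discards at most $N/32$ cells, so a \emph{core} of at least $N/4$ cells remains. Every $r$-run contains either no core cells or at least $q^r/32$ of them.

By (\ref{link}), the core cells of two nonempty $r$-runs in the same $(r+1)$-run fail to be linked with probability at most $e^{-c\eta/q^2}\le e^{-c\eta^{1/3}}$. There are at most $9N^2$ such pairs. So with probability tending to one, uniformly in $|\al|$, the core is connected by links inside its block. In that case call the block \emph{occupied}.

Given the data and the trajectory outside a block of $\Lambda$, that block is good with probability at least $1-e$, by Lemma 3. The values of $e$ in different blocks are independent and identically distributed, and blocks outside $\Lambda$ are always good. After averaging over the data, the occupied blocks therefore dominate independent sites of a density $\lambda$ that tends to $1$ as $\eta\to\infty$.

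Links between different blocks are conditionally independent of those already used. By (\ref{link}) they join two cores $j$ blocks apart with probability at least $1-e^{-c\eta/j^2}$. For large $\eta$, the Newman-Schulman theorem applies with $p_j=1-e^{-2/j^2}$, $j\ge2$. Thus a given block is occupied and its core is connected to $\Lambda^c$ with probability at least some $p_*>0$, independent of $\Lambda$.

Averaging (\ref{fk}) over the data and over $t$ in that block gives at least $p_*\delta/4$. Since $\mu_\Lambda^+$ dominates $\mu^{\alb}_\Lambda$, letting $\Lambda\uparrow\R$ yields $m\ge p_*\delta/4$. The state $\mu^-$ is the mirror image of $\mu^+$, and Lemma 2(c) completes the proof.
\end{proof}

The two theorems meet when the range is cut off at a level of the potential,
\begin{equation}
V(a)<V(A)=V(-A)\qquad\text{for }|a|<A .\label{conf}
\end{equation}
A symmetry with $gI\ne I$ would map an endpoint of $I$ to an interior point with the same value of $V$. So under (\ref{conf}) the only possible symmetry is $a\mapsto-a$, and we obtain the following criterion, for any number of interpretations.

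\medskip\noindent\textbf{Corollary.} \emph{Assume (P), (J), (\ref{conf}) and $V(0)>0$, and fix $D,\tau_0$. There is a value of $\eta$ at which the posterior state is almost surely not unique if and only if the model is even.}

\subsection{Weak asymmetry : The lifetime of an interpretation}

Let $A=2$, $\alb=1$ and $J(t)=1/(1+t^2)$. Let $x\in\R^2$ be Gaussian with identity covariance and mean
\begin{equation}
f_\ep(a)=(a^2-1)\,(\cos\ep a,\ \sin\ep a),\qquad0\le\ep\le1 .\label{twist}
\end{equation}
For every $\ep$ the samples are standard Gaussian, the interpretations are $\pm1$, and
\[
V(a)=(a^2-1)^2/2\tau_0
\]
is the quartic potential of [2]. Neither interpretation is favored on average, since $a\mapsto-a$ is equivalent to reversing the second coordinate of every sample. Condition (\ref{conf}) holds, but the model is even only for $\ep=0$.

At $\ep=0$ a strong prior traps the observer, by Theorem 2. At any $\ep>0$, Theorem 1 and Lemma 2(c) show that the trajectory spends exactly half its time on each side of zero, whatever $\eta$ may be. By Lemma 3, the fraction of time it spends in any given neighborhood of $\{\pm1\}$ tends to one as $\eta\to\infty$. So it keeps alternating between the two interpretations. To find the time scale, define the memory of a window of length $T$ as
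\[
M_\ep(T)=\frac1T\int_0^T\E\mu^+_{[0,T]}(\al(t))\,dt .
\]

\begin{theorem}
In the model (\ref{twist}), fix $D,\tau_0$, and $\eta$ so large that $m>0$ at $\ep=0$. For each $\delta>0$ there are $c,C,\ep_0>0$ such that, for $0<\ep<\ep_0$,
\[
M_\ep(T)\ge m-\delta\quad\text{if }T\le c\,\ep^{-2},\qquad
M_\ep(T)\le\delta\quad\text{if }T\ge C\ep^{-2}\ln^2(1/\ep).
\]
\end{theorem}

\begin{proof}
Write $x=(y,w)$ and $\Lambda=[0,T]$. Constants may now depend on $\eta$, but not on $\ep$.

\emph{Short windows.} Let $\mu_0$ be $\mu^+_\Lambda$ at $\ep=0$; it does not depend on the $w_k$. Since $|f_\ep|=|f_0|$, the posterior at $\ep$ is $\mu_0$ reweighted by $e^X$, where $X=\sum_kx_k\cdot(f_\ep-f_0)(\al(t_k))$. Put $Z=C\ep^2\sum_{t_k\in\Lambda}(1+|y_k|)$. The $y$-terms of $X$ sum to at most $Z$ in modulus. Given $\al$, the times and the $y_k$, the $w$-terms sum to a centered Gaussian of variance at most $Z$. Hence
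\[
\E\mu_0(|e^X-1|)\le\E\big[(e^Z-1)e^{Z/2}+(e^Z-1)^{1/2}\big].
\]
This tends to zero with $\ep^2T$, because $\E e^{2Z}\le e^{C\ep^2T}$. So the mean total variation distance between the two posteriors also tends to zero. Since $M_0(T)\ge m$ by monotonicity, the first claim follows.

\emph{Long windows.} Let $\nu^\pm$ be $\mu^\pm_\Lambda$ with no data, and $G=\ln[\nu^+(W_\Lambda)/\nu^-(W_\Lambda)]$. By Lemma 1, $|G|\le C\ln T+C\sum_{\Lambda\setminus\Lambda^\circ}K(x_k)$ for $T\ge2$. A new datum $z$ changes $G$ by $\beta_z=\ln[\mu^+_\Lambda(P_z)/\mu^-_\Lambda(P_z)]$. Write $dz=\tau_0^{-1}dt\,Q(dx)$. The Mecke formula [20] gives $\mathrm{Cov}(G,\sum_ku(z_k))=\int u\,\E\beta_z\,dz$, and $\mathrm{Var}\sum_ku(z_k)=\int u^2dz$. Taking $u=\E\beta_z$ and using Cauchy-Schwarz,
\begin{equation}
\int_{t\in\Lambda}(\E\beta_z)^2dz\le\mathrm{Var}\,G\le C\ln^2T.\label{chaos}
\end{equation}
Let $\Delta_t=\mu^+_\Lambda(\al(t))-\mu^-_\Lambda(\al(t))\in[0,4]$. We claim that for some $c(\delta)>0$, all small $\ep$ and $1\le t\le T-1$,
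\begin{equation}
\E\Delta_t\ge\delta\quad\Longrightarrow\quad\int(\E\beta_{(t,x)})^2Q(dx)\ge c(\delta)\,\ep^2 .\label{claim}
\end{equation}
Granting this, (\ref{chaos}) shows that the times with $\E\Delta_t\ge\delta$ have measure at most $2+C\ep^{-2}\ln^2T$. The two histories are equivalent on average, so
\[
M_\ep(T)=\frac1{2T}\int_0^T\E\Delta_t\,dt\le\frac\delta2+\frac{C\ln^2T}{\ep^2T},
\]
which gives the second claim.

It remains to prove (\ref{claim}). Let $\rho^\pm$ be the laws of $\al(t)$ under $\mu^\pm_\Lambda$. A subscript $y$ on a law will mean reweighting by $\exp[y(a^2-1)-(a^2-1)^2/2]$. Put $\chi(a)=a(a^2-1)$. Expanding the likelihood in $\ep$ gives, uniformly in the data and for bounded $y,w$,
\begin{equation}
\beta_{(t,y,w)}-\beta_{(t,y,-w)}=2\ep w\,[\rho^+_y(\chi)-\rho^-_y(\chi)]+O(\ep^2).\label{odd}
\end{equation}
By Lemma 1 in $[t-1,t+1]$, the densities of $\rho^\pm$ with respect to $\rho$ lie in $[1/\Gamma,\Gamma]$, where $\ln\Gamma=C+C\sum_{|t_k-t|\le1}(1+|x_k|)$. The law of $\Gamma$ does not depend on $t,T,\ep$, and all its moments are finite. The ratio $R=d\rho^+/d\rho^-\le\Gamma^2$ is nondecreasing, by Lemma 2(a).

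Fix $0<\kappa<1$ and set $r=R(2-\kappa)-R(\kappa-2)$. Under any law, $\mathrm{Cov}(a,R)$ is half the mean of $(a-a')(R(a)-R(a'))\ge0$ over two independent draws. Separating the pairs that have a point within $\kappa$ of $\pm2$, we get
\[
\Delta_t=\mathrm{Cov}_{\rho^-}(a,R)\le2r+C\Gamma^3\kappa .
\]
As $y\to\infty$, the symmetric law $\rho_y$ concentrates at $\pm2$. So for $y$ large in terms of $\kappa$, $\rho^-_y$ gives mass at least $1/3\Gamma^2$ to each of the intervals $\pm[2-\kappa,2]$. Keeping only the pairs with one point in each,
\[
\rho^+_y(a)-\rho^-_y(a)=\frac{\mathrm{Cov}_{\rho^-_y}(a,R)}{\rho^-_y(R)}\ge\frac{2r}{9\Gamma^6}\ge\frac{\Delta_t}{9\Gamma^6}-C\kappa .
\]
Since $\chi(a)=3a$ at $a=\pm2$, we also have $\rho_y^\pm(|\chi-3a|)\le\Gamma^2\rho_y(|\chi-3a|)$, where the last factor is nonrandom and tends to zero as $y\to\infty$. If $\E\Delta_t\ge\delta$, Cauchy-Schwarz gives $\E[\Delta_t\Gamma^{-6}]\ge\delta^2/(4\E\Gamma^6)$. Choosing $\kappa$ small and then $y_0$ large, we obtain
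\[
\E[\rho^+_y(\chi)-\rho^-_y(\chi)]\ge c'(\delta)>0\qquad\text{for }y\ge y_0 .
\]
By (\ref{odd}), for $y\in[y_0,y_0+1]$, $w\in[1,2]$ and small $\ep$, one of $|\E\beta_{(t,y,\pm w)}|$ is at least $c'(\delta)\ep/2$. Integrating over these $y,w$ proves (\ref{claim}).
\end{proof}

\section{Discussion}

In summary, whether a $1/f$ prior can trap an observer is not determined by the Kullback-Leibler landscape. In the setting studied here, it requires that the ambiguity come from an exact isometric symmetry of the likelihood, and under the hypotheses of the corollary this is also enough.

The mechanism is visible in the model (\ref{twist}). No sample distinguishes $a=1$ from $a=-1$, but the trajectory fluctuates around these values, and the two sets of fluctuations move the predicted mean along different lines in the plane. Each stretch of data is therefore slightly easier to overfit from one side than from the other. These accidental preferences accumulate until they outweigh the logarithmic cost of a change of mind. Theorem 1 shows that they cannot cancel for any reason other than symmetry. A unique posterior may still favor one interpretation, but that preference comes from the model and the data, not from the history.

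We have not treated an unbounded range, which includes the infinitely many wells considered in [2], nor vector parameters, where the monotonicity of Lemma 2 is lost. We have not removed the short-time cutoff, and we do not know whether the logarithms in Theorem 3 are needed. Finally, our uniqueness proof stops at the spectrum $1/f^{1/2}$. The corresponding Ising result [6] suggests that priors with a still flatter spectrum can produce certainty without an exact symmetry.

\subsubsection*{References}

{\small
\noindent[1] W. Bialek and M. DeWeese, Phys. Rev. Lett. {\bf 74}, 3077 (1995)

\noindent[2] G. S. Atwal and W. Bialek, Advances in Neural Information Processing Systems {\bf 16} (2004); arXiv:q-bio/0512040

\noindent[3] Y. Imry and S.-K. Ma, Phys. Rev. Lett. {\bf 35}, 1399 (1975)

\noindent[4] M. Aizenman and J. Wehr, Commun. Math. Phys. {\bf 130}, 489 (1990)

\noindent[5] M. Cassandro, E. Orlandi and P. Picco, Commun. Math. Phys. {\bf 309}, 229 (2012)

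\noindent[6] J. Ding, F. Huang and J. Maia, arXiv:2412.19281

\noindent[7] G. S. Atwal, bioRxiv, doi:10.1101/008177 (2014)

\noindent[8] P. Dario, M. Harel and R. Peled, arXiv:2101.01711

\noindent[9] L.-P. Arguin, C. M. Newman, D. L. Stein and J. Wehr, J. Stat. Phys. {\bf 156}, 221 (2014)

\noindent[10] R. van Handel, Probab. Theory Relat. Fields {\bf 145}, 35 (2009)

\noindent[11] W. H. Fleming and E. Pardoux, SIAM J. Control Optim. {\bf 27}, 1156 (1989)

\noindent[12] H. Osada and H. Spohn, Ann. Probab. {\bf 27}, 1183 (1999)

\noindent[13] C. M. Newman and L. S. Schulman, Commun. Math. Phys. {\bf 104}, 547 (1986)

\noindent[14] E. B. Davies and B. Simon, J. Funct. Anal. {\bf 59}, 335 (1984)

\noindent[15] S. Karlin and J. McGregor, Pacific J. Math. {\bf 9}, 1141 (1959)

\noindent[16] S. Karlin and Y. Rinott, J. Multivariate Anal. {\bf 10}, 467 (1980)

\noindent[17] P. Billingsley, Proc. Amer. Math. Soc. {\bf 12}, 788 (1961)

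\noindent[18] M. Ledoux, \emph{Isoperimetry and Gaussian analysis}, Lecture Notes in Math. {\bf 1648}, 165 (1996)

\noindent[19] M. Aizenman, J. T. Chayes, L. Chayes and C. M. Newman, J. Stat. Phys. {\bf 50}, 1 (1988)

\noindent[20] G. Last and M. Penrose, \emph{Lectures on the Poisson Process} (Cambridge University Press, 2017)
}

\end{document}
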